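# Identifying the Joint Law of Potential Outcomes from Auxiliary Measurements without Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hoshino, Shinoda and Otsu (2026) identify marginal treatment effects from two auxiliary measurements under selection on both potential outcomes, provided four integral equations involving the propensity have solutions. We delete all four equations for a class of measurement systems that contains their Gaussian model, and we identify the entire joint law of the potential outcomes. Subject only to overlap, treatment may depend arbitrarily on both outcomes and both measurements. The links between measurements and outcomes are unknown, each measurement may load on both outcomes, and the error laws may be unknown. For side-specific measurements from general known families, we give a necessary and sufficient condition for identification. With normal errors and monotone index links, the minimax rate for the average effect and for the joint law is $(\log n)^{-1/2}$. With exponential errors and smooth side-specific links, root-$n$ normal inference is possible.

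**Keywords:** selection on gains; auxiliary measurements; joint distribution of potential outcomes; overlap; deconvolution; minimax rate.

## 1 Introduction

We consider a binary treatment chosen with knowledge of both potential outcomes $(Y_1,Y_0)$, in data that also contain two auxiliary measurements $S$ and $Q$. Hoshino, Shinoda and Otsu (2026), henceforth HSO, identify marginal effects in this setting when four integral equations can be solved, two for "calibrators" and two for "representers". Their theorems do not cover functionals of the joint law. Their equations also restrict selection. Even in their Gaussian model, no solution exists when treatment responds to the potential outcomes and to $S$, but not to $Q$ (Proposition 1).

We identify the joint law without these equations. The measurements are a latent signal plus light-tailed noise. Selection distorts their law within each outcome group, but under overlap it cannot change the exponential growth rate of their moment generating function. That rate reveals the convex hull of the signals in the group, and the hulls determine both potential outcomes as functions of the signal. The law of the signal is then recovered from the pooled law of $(S,Q)$, which selection does not affect.

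Other methods based on auxiliary variables rely on exclusion restrictions. This is true of proximal inference (Miao et al., 2018) and of shadow variables (D'Haultfœuille, 2010; Li et al., 2023). Full latent laws have been obtained from factor structures (Carneiro et al., 2003) and from three conditionally independent proxies per latent variable (Hu and Schennach, 2008; Guo et al., 2026). We use two scalar measurements for a two-dimensional signal, and exclude neither from the treatment rule.

The use of tails against selection is not new; see D'Haultfœuille and Maurel (2013) and Wang and Miao (2024). The closest results are due to Ma et al. (2024), who estimate a normal mean or regression at a logarithmic rate under nonignorable missingness with bounded response probabilities, and Cai et al. (2025), who characterize identification of average effects through distinguishability of outcome distributions. Those papers restrict the outcome distribution and treat marginal parameters. Here the restrictions concern the measurement system, and the target is the joint law. For unknown error laws we borrow the zero-matching argument of Gassiat et al. (2022). Their theorem needs signal tails lighter than normal. Our selection-invariant growth rates remove the ambiguity that arises for normal signals and for some heavier ones.

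*Table 1: What each approach restricts.*

| Approach | Selection | Main structure | Target |
|---|---|---|---|
| Proximal, shadow variable | exclusion restrictions | bridge or completeness conditions | marginal functionals |
| Ma et al. | bounded response probability | normal outcome | mean, regression |
| HSO | overlap and calibration equations | representer equations | marginal functionals |
| This paper | overlap | light-tailed errors, convex level sets | joint law |

We make three contributions. Theorem 1 identifies the joint law. Theorem 2 determines exactly which side-specific measurement families permit unrestricted selection. Theorems 3 and 4 give rates of estimation.

In the abstract, our hypotheses and those of HSO are not nested, since they restrict selection and we restrict measurement. HSO's Remark 1 offers two primitive models for their conditions, and we obtain the joint law in both. Theorem 1 contains the Gaussian model. Proposition 2 handles the finite-rank model, where Theorem 2 shows that some restriction on selection is in general unavoidable.

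Section 2 sets out the model, Section 3 proves identification, and Section 4 treats estimation. The Appendix contains counterexamples and a stability lemma.

## 2 Model and identification framework

We observe independent copies of $O=(D,Y,S,Q)$, where $D\in\{0,1\}$ and $Y=DY_1+(1-D)Y_0$. Covariates are suppressed, since every identification statement can be applied conditionally on them.

Write $p$ for the propensity given the outcomes and measurements. For square-integrable targets $\ell_t(Y_t)$, HSO's Assumptions 2 and 3 require square-integrable solutions of

$$
\mathbb E[p\{1+q_1(Y_1,Q)\}\mid Y_1,Y_0,S]=1,\qquad
\mathbb E[(1-p)\{1+q_0(Y_0,S)\}\mid Y_1,Y_0,Q]=1, \tag{1}
$$

$$
\mathbb E[D\{\ell_1(Y)-b_1(S)\}\mid Y,Q]=0,\qquad
\mathbb E[(1-D)\{\ell_0(Y)-b_0(Q)\}\mid Y,S]=0. \tag{2}
$$

Their Theorems 1–3 then identify $\mathbb E\ell_1(Y_1)$ and $\mathbb E\ell_0(Y_0)$. We replace (1) and (2) by the following conditions.

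**Assumption 1 (Measurement).** *There is a signal $Z=(Z_S,Z_Q)\in\mathbb R^2$ such that*

$$
W:=(S,Q)=Z+\xi,\qquad Y_1=\psi_1(Z),\qquad Y_0=\psi_0(Z).
$$

*The error $\xi=(\xi_S,\xi_Q)$ is independent of $Z$, and $\Lambda(\theta)=\log\mathbb E e^{\theta\cdot\xi}$ is finite for all $\theta\in\mathbb R^2$. We normalize $\mathbb E\xi=0$.*

**Assumption 2 (Overlap).** *For some measurable function $c>0$, almost surely*

$$
c(Z)\le p(Z,S,Q):=\mathbb P(D=1\mid Z,S,Q)\le 1-c(Z).
$$

**Assumption 3 (Convex level sets).** *Every set $\{z:\psi_t(z)\ge y\}$ is closed and convex.*

The law of $Z$ and the functions $\psi_1,\psi_0,p,c$ are unknown. If $(\psi_1,\psi_0)$ is one-to-one, $p$ is HSO's full propensity and Assumption 2 is weaker than their uniform overlap. The bound must still be uniform in $(S,Q)$.

Assumption 3 allows $\psi_t(z)=T_t(\theta_t\cdot z)$, with unknown loadings $\theta_t$ and an unknown nondecreasing right-continuous $T_t$. Binary and capped outcomes are therefore included. It also allows continuous concave links.

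Call the signal *anchored* if each of $Z_Q$ and $Z_S+\rho Z_Q$, for some real $\rho$, is almost surely bounded below on some event $\{Y_t\in B\}$ of positive probability. The two events may differ. Neither they nor $\rho$ need be known.

**Assumption 4 (Error model).** *One of the following three models is maintained.*

*(a) The law of $\xi$ is known.*

*(b) The errors $\xi_S,\xi_Q$ are independent and normal with unknown variances, and the signal is anchored.*

*(c) The errors are independent with unknown laws, the signal is anchored, and $\mathbb E\exp(\delta|Z|^\gamma)<\infty$ for some $\delta>0$ and $\gamma>1$. Moreover, $M(u,v)=\mathbb E e^{uZ_S+vZ_Q}$ satisfies*

$$
M(u,\cdot)\not\equiv0\quad\text{and}\quad M(\cdot,v)\not\equiv0\qquad\text{for all }u,v\in\mathbb C. \tag{3}
$$

A *structure* specifies the laws of $Z$ and $\xi$, the links, and the propensity. A feature is identified if any two structures in the maintained model with the same law of $O$ agree on it. Tildes denote a second structure.

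**Remark 1 (Primitive instances).** HSO's Gaussian model has $Y_1=m_1+E$, $Y_0=m_0+A$, $S=E+\xi_S$ and $Q=A+\xi_Q$. It satisfies Assumptions 1, 3 and 4(b) with $Z=(E,A)$, for every joint law of $(E,A)$. So does the shared-baseline version $Y_1=m_1+E+\rho A$. Bounded signals and nonnegative signals are always anchored.

Condition (3) is assumption H2 of Gassiat et al. (2022). It holds for every normal signal. It also holds for a bounded signal if each coordinate attains its maximum over the support at a single point (compare Capitao-Miniconi et al., 2023). Indeed, $M(u,\cdot)\equiv0$ would make the complex measure $\mathbb E[e^{uZ_S};Z_Q\in\cdot\,]$ vanish, although $e^{uZ_S}$ is close to a nonzero constant when $Z_Q$ is near its maximum.

The model contains simple structures to which HSO's theorems do not apply.

**Proposition 1 (Failure of calibration and representation).** *Let the errors be independent standard normal, and let $Y_1=Z_S+\rho Z_Q$ and $Y_0=Z_Q$.*

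*(i) If $p$ is a function of $(Y_1,Y_0,S)$ but not of $(Y_1,Y_0)$ alone, then (1) has no solution.*

*(ii) If $Z$ is standard normal, $p=1/2$ and $\rho\ne0$, then (2) has no solution for $\ell_1(y)=y$.*

*Proof.* (i) Since $Q\perp S\mid Y_1,Y_0$, the first equation of (1) reads $p\,\mathbb E[1+q_1\mid Y_1,Y_0]=1$. This makes $p$ a function of $(Y_1,Y_0)$.

(ii) Given $(Y_1,Q)$, the variable $S$ is normal with constant variance and mean $\alpha Y_1+\beta Q$. Here $\beta\ne0$, because $\operatorname{Cov}(S,Q\mid Y_1)=-\rho/(1+\rho^2)$. Thus $\mathbb E[b_1(S)\mid Y_1,Q]$ is a function of $\alpha Y_1+\beta Q$ and cannot equal $Y_1$. □

## 3 Identification

We first isolate the information that selection cannot alter. For a Borel set $B$, let $H_t(B)$ be the closed convex hull of the support of $\mathbb P(Z\in\cdot\,,Y_t\in B)$. By overlap, $H_t(B)$ is empty exactly when $\mathbb P(D=t,Y\in B)=0$. Define the observable quantity

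$$
I_t(B,\theta)=\mathbb E\big[\mathbf 1(D=t,\,Y\in B)\,e^{\theta\cdot W}\big].
$$

**Lemma 1 (Selection-invariant hulls).** *Under Assumptions 1 and 2, if $H_t(B)$ is nonempty, then for every $\theta$,*

$$
\lim_{\lambda\to\infty}\frac{\log I_t(B,\lambda\theta)-\Lambda(\lambda\theta)}{\lambda}
=\sup_{z\in H_t(B)}\theta\cdot z\ \in(-\infty,\infty]. \tag{4}
$$

*Proof.* Condition on $(Z,W)$, apply overlap, and use the independence of $Z$ and $\xi$. This gives

$$
\mathbb E[c(Z)\mathbf 1(Y_t\in B)e^{\lambda\theta\cdot Z}]
\le e^{-\Lambda(\lambda\theta)}I_t(B,\lambda\theta)
\le\mathbb E[\mathbf 1(Y_t\in B)e^{\lambda\theta\cdot Z}].
$$

The two bounds integrate $e^{\lambda\theta\cdot z}$ against finite measures with the same null sets. For a finite measure, $L^\lambda$ norms converge to the $L^\infty$ norm, whether or not it is finite. After taking logarithms and dividing by $\lambda$, both bounds therefore tend to the essential supremum of $\theta\cdot Z$ on $\{Y_t\in B\}$. This is the right side of (4). □

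**Theorem 1 (Identification without calibration).** *Under Assumptions 1–4, the joint law of $(Y_1,Y_0,Z,S,Q)$ is identified. Explicitly, the sets $H_t(B)$ are determined by (4), and almost surely*

$$
Y_t=\sup\{y\in\mathbb Q:Z\in H_t([y,\infty))\},\qquad t=0,1. \tag{5}
$$

*Proof.* Take two structures with the same observed law. Steps 1 and 2 show that their error laws agree, which in model (a) is given.

*Step 1: the cumulant functions differ by polynomials.* We claim that, for real $u,v$,

$$
\widetilde\Lambda(u,v)-\Lambda(u,v)=P_S(u)+P_Q(v) \tag{6}
$$

with polynomials $P_S,P_Q$ vanishing at zero. This is immediate in model (b).

In model (c), let $m_S,m_Q$ be the moment generating functions of the errors. They are entire, as is $M$. Equality of the laws of $W$ gives

$$
M(u,v)\,m_S(u)\,m_Q(v)=\widetilde M(u,v)\,\widetilde m_S(u)\,\widetilde m_Q(v)\qquad\text{on }\mathbb C^2.
$$

Suppose the meromorphic function $m_S/\widetilde m_S$ vanishes at $u_0$. Dividing by $\widetilde m_S(u)$ and letting $u\to u_0$ yields $\widetilde M(u_0,\cdot)\,\widetilde m_Q\equiv0$. Hence $\widetilde M(u_0,\cdot)\equiv0$, contrary to (3). Exchanging the structures rules out poles.

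Since $\widetilde M(u,0)/M(u,0)=m_S(u)/\widetilde m_S(u)$, the functions $M(\cdot,0)$ and $\widetilde M(\cdot,0)$ have the same zeros, with multiplicities. Both have finite order, because $|u||z|\le\delta|z|^\gamma+C|u|^{\gamma/(\gamma-1)}$. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial. The same argument applies to the other coordinate, which proves (6).

*Step 2: the polynomials vanish.* Suppose $\theta\cdot Z$ is bounded above on an event $\{Y_t\in B\}$ of positive probability in the first structure. The limit (4) is then finite in that structure. In the second structure it exceeds $-\infty$. The quantity $I_t$ is common to both, so subtraction gives

$$
\widetilde\Lambda(\lambda\theta)-\Lambda(\lambda\theta)\le C\lambda\qquad\text{for large }\lambda.
$$

Anchoring allows $\theta=(0,-1)$, so $P_Q(-\lambda)\le C\lambda$. Exchanging the structures gives $-P_Q(-\lambda)\le C\lambda$. Hence $P_Q$ is linear.

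Now use $\theta=(-1,-\rho)$ in the first structure and $\theta=(-1,-\widetilde\rho)$ in the second. Since $P_Q$ is linear, we obtain $|P_S(-\lambda)|\le C\lambda$, so $P_S$ is linear too. Both error vectors have mean zero. Thus $P_S=P_Q=0$, and the error laws agree.

*Step 3: the signal law.* The characteristic function of $\xi$ is real-analytic and equals one at zero. It is therefore nonzero on a dense subset of $\mathbb R^2$. Division determines the characteristic function of $Z$ on that set, and continuity determines it everywhere.

*Step 4: the links.* A closed convex set is determined by its support function. Since $\Lambda$ is common, Lemma 1 shows that both structures have the same sets $H_t(B)$.

Almost surely, $Z\in H_t([y,\infty))$ for every rational $y\le Y_t$. Conversely, Assumption 3 gives $H_t([y,\infty))\subseteq\{\psi_t\ge y\}$. This proves (5). The two structures thus have the same law of $(Z,\xi)$, and $(Y_1,Y_0,W)$ is almost surely the same function of $(Z,\xi)$ in both. □

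Theorem 1 identifies HSO's marginal and conditional targets, including $\tau=\mathbb E(Y_1-Y_0)$ and the effect on the treated, $(\mathbb EY-\mathbb EY_0)/\mathbb P(D=1)$. It also identifies the distribution of $Y_1-Y_0$ and the fraction who benefit. Appendix A.1 shows that the conditions on tails, convexity and anchoring, and condition (3), cannot simply be deleted.

**Remark 2 (Bounds without convexity).** Assumption 3 enters only in the last paragraph of the proof. Without it, the right side of (5) is still an identified upper bound for $Y_t$. Likewise, $\inf\{y\in\mathbb Q:Z\in H_t((-\infty,y])\}$ is an identified lower bound. The bounds coincide if $\psi_t$ is a continuous monotone function of a linear index. Such links are therefore identified against all measurable alternatives.

### 3.1 An exact condition for general measurement families

For side-specific measurements, additivity can be dropped. Let $\{M_z\}$ and $\{N_z\}$ be known probability kernels on Euclidean spaces, indexed by Euclidean Borel sets. Assume that each family has *identifiable mixtures*, meaning that distinct mixing laws give distinct mixtures. Consider

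$$
(S,Q)\mid Y_1,Y_0\ \sim\ M_{g(Y_1)}\otimes N_{h(Y_0)}. \tag{7}
$$

Here $g,h$ are unknown one-to-one Borel maps on sets carrying the outcome laws. The law of $(Y_1,Y_0)$ is unrestricted. The propensity satisfies only Assumption 2, with $Z=(g(Y_1),h(Y_0))$.

Call two measures *comparable* if each is bounded by a constant multiple of the other.

**Lemma 2 (Reweighting).** *Let $(Y_0,Q)$ have a fixed law and be independent of $(Y_1,S)$. Let $\Pi\ll\widetilde\Pi$ be two laws of $(Y_1,S)$ with the same $S$-marginal, and put $R=d\Pi/d\widetilde\Pi$. Then the constant treatment weight $\pi$ under $\Pi$ and the weight $\pi R(Y_1,S)$ under $\widetilde\Pi$ generate the same observed measure. If $\Pi$ and $\widetilde\Pi$ are comparable and $\pi>0$ is small, both weights are propensities bounded away from zero and one.*

*Proof.* The treated parts agree because $\pi R\,d\widetilde\Pi=\pi\,d\Pi$. Since $\widetilde{\mathbb E}(R\mid S)=1$, both control parts equal $1-\pi$ times the product of the laws of $S$ and $(Y_0,Q)$. Under comparability, $R$ is bounded above and away from zero. □

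**Theorem 2 (Necessary and sufficient condition).** *In model (7), the following are equivalent.*

*(i) The law of $(Y_1,Y_0)$ is identified.*

*(ii) The average effect is identified among structures with integrable outcomes.*

*(iii) Neither family contains two distinct comparable members.*

*Proof.* Clearly (i) implies (ii).

Suppose (iii) fails, say because $M_z$ and $M_{z'}$ are comparable with $z\ne z'$. Take $Y_0=0$ and a binary $Y_1$. In one structure let $\mathbb P(Y_1=1)=1/3$, $g(1)=z$ and $g(0)=z'$. In the other, exchange the two outcome labels. The laws of $(Y_1,S)$ are comparable and have the same $S$-marginal. By Lemma 2, the values $\tau=1/3$ and $\tau=2/3$ are observationally equivalent, so (ii) fails.

Suppose (iii) holds. The law of $S$ given $(D=1,Y=y)$ has density

$$
\frac{\mathbb E(p\mid Y_1=y,S=s)}{\mathbb E(p\mid Y_1=y)}
$$

with respect to $M_{g(y)}$. Because $S\perp Y_0\mid Y_1$, the numerator lies between $\mathbb E\{c(Z)\mid Y_1=y\}>0$ and one. Hence $g(y)$ is the unique index whose member is comparable to this observed conditional law. By overlap, this identifies $g$ almost everywhere under the law of $Y_1$. The control arm identifies $h$.

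It remains to identify the law of $Z$, for which we follow Teicher (1967). By Jordan decomposition, each mixture map is injective on finite signed measures. Let $\Delta$ be the difference of two candidate laws of $Z$. Then $\int M_z(A)N_{z'}(B)\,\Delta(dz,dz')=0$ for all $A,B$. Injectivity for $\{M_z\}$ gives $\int \mathbf 1_C(z)N_{z'}(B)\,\Delta(dz,dz')=0$ for all $B,C$. Injectivity for $\{N_z\}$ then gives $\Delta=0$. Inverting $g$ and $h$ proves (i). □

Condition (iii) holds for the normal location, Poisson and shifted exponential families. It fails for the Laplace, logistic and Student location families, whose log densities are Lipschitz. It also fails whenever two members have the same finite support. Finite-valued measurements thus generally need a restriction on selection, such as (1). When that restriction holds, HSO's conclusion extends to joint moments.

**Proposition 2 (Joint moments under calibration).** *Suppose (1) and (2) hold, together with the exclusions $S\perp(Y_0,Q)\mid Y_1$ and $Q\perp(Y_1,S)\mid Y_0$. Then*

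$$
\mathbb E[\ell_1(Y_1)\ell_0(Y_0)]=\mathbb E[b_1(S)b_0(Q)].
$$

*Proof.* Equations (1) and (2) give, in turn,

$$
\mathbb E[\ell_1-b_1\mid Y_1]=\mathbb E[D(1+q_1)(\ell_1-b_1)\mid Y_1]=0.
$$

Similarly, $\mathbb E[b_0\mid Y_0]=\ell_0$. The exclusions yield $\mathbb E[b_1b_0\mid Y_1,Y_0]=\ell_1\ell_0$. □

In the finite-rank model of HSO's Lemma 4, these exclusions hold and the rank conditions supply a representer for every indicator. Proposition 2 therefore identifies the joint law in that model.

## 4 Estimation and inference

We now ask how accurately the identified objects can be estimated. Throughout, there are no covariates and $\epsilon\le p\le1-\epsilon$ for a fixed $\epsilon\in(0,1/2)$. No smoothness of $p$ is assumed.

### 4.1 Normal errors

Fix $L\ge2$. Let $\mathcal C$ consist of the structures satisfying Assumptions 1–3 with $\xi\sim N(0,I_2)$, $\mathbb E|Z|^2\le L$, and $L$-Lipschitz links on $\mathbb R^2$ such that $|\psi_t(0)|\le L$. Let $\mathcal C_1$ be the subclass with $\psi_t(z)=T_t(\theta_t\cdot z)$, where $|\theta_t|=1$ and $T_t$ is nondecreasing. Write $F$ for the law of $(Y_1,Y_0)$ and $d_1$ for the Wasserstein distance of order one.

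**Theorem 3 (Minimax rate).** *There are $c_0,C_0>0$, depending only on $(\epsilon,L)$, such that for all large $n$,*

$$
\frac{c_0}{\sqrt{\log n}}
\le\inf_{\widehat\tau}\sup_{\mathcal C_1}\mathbb E|\widehat\tau-\tau|
\le\sqrt2\,\inf_{\widehat F}\sup_{\mathcal C_1}\mathbb E\,d_1(\widehat F,F)
\le\frac{C_0}{\sqrt{\log n}}.
$$

*The same holds over $\mathcal C$ with the last bound multiplied by $\log\log n$.*

*Proof.* The middle inequality holds because $y_1-y_0$ is $\sqrt2$-Lipschitz.

*Upper bound.* Let $P$ be the observed law and $P_n$ the empirical law. For a law on $\mathbb R^4$, Theorem 1 of Fournier and Guillin (2015) gives $\mathbb E\,d_1(P_n,P)\le C(\mathbb E|O|^2)^{1/2}n^{-1/4}$. The second moment is uniformly bounded over $\mathcal C$.

Fix a sequence of structures in the relevant class whose observed laws are $d_1$-dense among those of the class. Select the first whose distance from $P_n$ is within $1/n$ of the infimum. Let $\widehat P$ and $\widehat F$ be its observed law and outcome law. Then $d_1(\widehat P,P)\le2d_1(P_n,P)+1/n$, which is at most $n^{-1/8}$ with probability at least $1-Cn^{-1/8}$.

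On that event, apply Lemma 3 of Appendix A.2 with $r^2=(\log n)/8$. Off that event, $d_1(\widehat F,F)$ is bounded by a constant.

*Lower bound.* Let $Z\sim N(0,I_2)$ and $Y_0=Z_Q$. Let $\Pi$ and $\widetilde\Pi$ be the laws of $(Y_1,S)$ when $Y_1=Z_S$ and $Y_1=Z_S+a$, respectively. Their likelihood ratio satisfies $\log R=a(S-2Y_1)+a^2$. This variable is $N(a^2,2a^2)$ under $\Pi$ and $N(-a^2,2a^2)$ under $\widetilde\Pi$.

Take $p=1/2$, and let $\widetilde p$ be $R/2$ clipped to $[\epsilon,1-\epsilon]$. Without clipping, the observed measures would agree by Lemma 2. Clipping is inactive when $|\log R|\le\kappa:=\log(2-2\epsilon)$. For $a^2\le\kappa/2$, the total variation distance between the observed laws is therefore at most

$$
\widetilde{\mathbb E}|\widetilde p-R/2|
\le\widetilde{\mathbb E}[(1+R)\mathbf 1(|\log R|>\kappa)]
\le4e^{-\kappa^2/(16a^2)}.
$$

Choose $a=\kappa/\sqrt{32\log n}$. Both structures lie in $\mathcal C_1$, their $n$-sample laws are within $4/n$ in total variation, and their average effects differ by $a$. The two risks of any estimator thus sum to at least $a(1-4/n)$. □

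The lower bound uses the same phenomenon as that of Ma et al. (2024) for a single normal mean. The upper bound over $\mathcal C_1$ shows that unknown links, unknown loadings and an unknown joint law cost nothing further in rate.

### 4.2 Errors with an endpoint

Unrestricted selection does not by itself force a slow rate. Suppose now that $W=Z+\xi$, where $\xi_S,\xi_Q$ are unit exponential and independent of each other and of $Z$. Let $Z\in[0,1]^2$ have marginal densities between $1/K$ and $K$. Let $Y_1=\psi_1(Z_S)$ and $Y_0=\psi_0(Z_Q)$, with unknown links in

$$
\Psi=\{\psi\in C^1[0,1]:|\psi|\le K,\ 1/K\le\psi'\le K,\ \psi'\text{ is }K\text{-Lipschitz}\}.
$$

This is an instance of (7). Put $b_\psi=\psi-\psi'$ on $[0,1]$ and $b_\psi=\psi(1)$ on $(1,\infty)$. Integration by parts gives

$$
\mathbb E\,b_\psi(z+\xi_S)=\psi(z),\qquad 0\le z\le1. \tag{8}
$$

Split the sample into halves. On one half, let $\widehat\psi_1$ be a measurable minimizer of $\int_0^1\psi$ over $\Psi$, subject to $Y_i\le\psi(S_i)$ for all treated units with $S_i\le1$. Define $\widehat\psi_0$ from the controls and $Q$ in the same way. These are boundary estimators of the kind studied by Reiß and Selk (2017). Evaluate $b_{\widehat\psi_1}(S_i)-b_{\widehat\psi_0}(Q_i)$ on the other half. Exchange the halves, and let $\widehat\tau$ be the mean of all $n$ scores.

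**Theorem 4 (Asymptotic normality).** *In this model,*

$$
\sqrt n(\widehat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\{b_{\psi_1}(S_i)-b_{\psi_0}(Q_i)-\tau\}+o_p(1).
$$

*The limit is centered normal, and the empirical variance of the scores is consistent for its variance. The same conclusions hold for $\mathbb E(Y_1Y_0)$ with the score $b_{\psi_1}(S)b_{\psi_0}(Q)$.*

*Proof.* Write $\psi=\psi_1$. The sub-density of $(S,Y)$ on $D=1$ is at least $\epsilon/(eK^2)$ on

$$
\mathcal R=\{(s,y):0\le s\le1,\ \psi(0)\le y\le\psi(s)\}.
$$

For a function $f$, let $A_f=\{(s,y)\in\mathcal R:y>f(s)\}$, with area $|A_f|$. We claim that

$$
\int_0^1(\psi-f)_+\le|A_f|+\int_0^1(\psi(0)-f)_+\le(1+4K^2)|A_f|,\qquad f\in\Psi. \tag{9}
$$

Only the second inequality needs proof, and only when $f(0)<\psi(0)$. If $f(s_0)=\psi(0)$ for some $s_0\le1$, the last integral is at most $Ks_0^2/2$, while $|A_f|\ge s_0^2/(2K)$. Otherwise the integral is at most $2K$, while $|A_f|\ge1/(2K)$.

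The class $\Psi$ has a uniform $\delta$-net $\{f_j\}$ of size at most $\exp(C\delta^{-1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). If $\|\widehat\psi_1-f_j\|_\infty\le\delta$, then $A_{f_j+\delta}$ contains no treated training point and has area at least $|A_{\widehat\psi_1}|-2\delta$. A union bound gives

$$
\mathbb P\{|A_{\widehat\psi_1}|>(x+2)\delta\}\le\exp(C\delta^{-1/2}-c_1nx\delta)
$$

for some $c_1>0$. With $\delta=n^{-2/3}$ and $x$ large, (9) yields $\int(\psi-\widehat\psi_1)_+=O_p(n^{-2/3})$.

The true link is feasible, so $\int\widehat\psi_1\le\int\psi$. Hence $\|\widehat\psi_1-\psi\|_1=O_p(n^{-2/3})$. Since $\Psi$ is compact in $C^1[0,1]$, we also have $\|b_{\widehat\psi_1}-b_\psi\|_\infty=o_p(1)$. The same bounds hold for the controls.

Condition on the training half. By (8) and the density bounds, the difference between the estimated and true scores has mean $O_p(n^{-2/3})$. Its variance is $o_p(1)$. Chebyshev's inequality gives the expansion, and uniform convergence of the bounded scores gives consistency of the variance estimator.

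The estimated product score has conditional mean $\mathbb E[\widehat\psi_1(Z_S)\widehat\psi_0(Z_Q)]$. This differs from $\mathbb E(Y_1Y_0)$ by at most $K^2\sum_t\|\widehat\psi_t-\psi_t\|_1$, so the same argument applies. □

## 5 Conclusion

In the measurement models of Theorem 1, overlap can replace all four of HSO's integral equations, and the conclusion strengthens from marginal effects to the joint law. For side-specific measurement families, Theorem 2 says exactly when selection can be left unrestricted. The cost in precision depends on the errors: estimation is logarithmic with normal errors and can be root-$n$ with exponential errors. We have not obtained rates for unknown error laws, nor settled whether the factor $\log\log n$ is needed over $\mathcal C$.

## A Additional results

### A.1 Role of the assumptions

**Proposition 3 (Counterexamples).** *The average effect is not identified after any one of the following changes:*

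*(i) in model (a), requiring finite exponential moments of the error only up to a fixed order;*

*(ii) in model (a), deleting Assumption 3;*

*(iii) in model (c), deleting condition (3).*

*Moreover, (iv) the joint law is not identified in model (b) or (c) if anchoring is deleted.*

*Proof.* For (i)–(iii), take $Y_0=Z_Q$ and $\xi_Q$ standard normal, with $Z_S,Z_Q,\xi_S,\xi_Q$ independent. By Lemma 2, it suffices to find comparable laws of $(Y_1,S)$ with the same $S$-marginal and different means of $Y_1$.

(i) Give both $Z_S$ and $\xi_S$ the density $(k/2)e^{-k|x|}$, with $k$ as large as required. Compare $Y_1=Z_S$ with $Y_1=Z_S+1$. The density ratio lies in $[e^{-2k},e^{2k}]$.

(ii) Let $Z_S$ be uniform on $\{1,\dots,5\}$, and let $\xi_S$ have the standard normal density $\phi$. Compare $Y_1=\mathbf 1(Z_S\in\{2,4\})$ with $Y_1=\mathbf 1(Z_S\in\{2,3,4\})$. The laws are comparable because

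$$
\phi(s-3-j)+\phi(s-3+j)\ge2e^{-j^2/2}\phi(s-3),\qquad j=1,2.
$$

(iii) Let $f_1,f_2$ be densities on $[0,1]$ with different means, both bounded above and away from zero. Put $S=Y_1+U$, and give $(Y_1,U)$ the density $f_1\otimes f_2$ or $f_2\otimes f_1$. In each case take $\xi_S=U-\mathbb EU$ and $Z_S=Y_1+\mathbb EU$.

(iv) Let $(Y_1,Y_0)$ be standard bivariate normal with correlation $r\in[-1/2,1/2]$, and let $p=1/2$. Put $Z_S=(Y_1+Y_0)/(1+r)$ and $Z_Q=(Y_1-Y_0)/(1-r)$. Take independent normal errors with variances $5-2/(1+r)$ and $5-2/(1-r)$. Then $W\sim N(0,5I_2)$, $\operatorname{Cov}(W,Y_1)=(1,1)$ and $\operatorname{Cov}(W,Y_0)=(1,-1)$. The observed law does not depend on $r$. □

### A.2 Stability under normal errors

**Lemma 3 (Stability).** *There are constants $C,r_0$, depending only on $(\epsilon,L)$, with the following property. If $r\ge r_0$ and two structures in $\mathcal C$ have observed laws within $e^{-r^2}$ in $d_1$, then*

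$$
d_1(F,\widetilde F)\le C(\log r)/r.
$$

*If both structures lie in $\mathcal C_1$, then $d_1(F,\widetilde F)\le C/r$.*

*Proof.* Let $\nu,\widetilde\nu$ be the signal laws.

*Step 1: the signals.* We use kernel deconvolution, as in Caillerie et al. (2011). Fix a Schwartz probability density $k$ on $\mathbb R^2$ whose Fourier transform $\widehat k$ is supported in the unit ball. Put $k_r(x)=r^2k(rx)$, and define $j_r$ by $\widehat j_r(\omega)=\widehat k(\omega/r)e^{|\omega|^2/2}$. The Cauchy–Schwarz inequality and Plancherel's identity give

$$
\|j_r\|_1\le C\|(1+|x|^2)j_r\|_2\le Cr^3e^{r^2/2}.
$$

Let $f$ be 1-Lipschitz. Then $\|f-f*k_r\|_\infty\le C/r$ and $\mathbb E(f*k_r)(Z)=\mathbb E(f*j_r)(W)$. The function $f*j_r$ is $\|j_r\|_1$-Lipschitz. Kantorovich duality yields

$$
d_1(\nu,\widetilde\nu)\le C/r+Cr^3e^{-r^2/2}\le C/r. \tag{10}
$$

*Step 2: a test function.* Fix $t$ and write $\psi=\psi_t$. Define

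$$
\psi^{[r]}(w)=\max_{|v|\le r}\psi(w+v),\qquad
J(O)=\mathbf 1(D=t)\min\{(Y-\psi^{[r]}(W))_+,\,Lr\}.
$$

The function $J$ is $Cr$-Lipschitz on $\{0,1\}\times\mathbb R^3$.

Let $\bar\Phi$ be the standard normal tail function, and put $G(x)=\int_x^\infty\bar\Phi$. Then $G$ is convex and $G(r)\sim\phi(r)/r^2$. For large $r$,

$$
|\widetilde{\mathbb E}J-\mathbb EJ|\le Cre^{-r^2}\le G(r). \tag{11}
$$

In the first structure, $Y_t-\psi^{[r]}(W)\le L(|\xi|-r)_+$. Hence

$$
\mathbb EJ\le L\int_r^\infty e^{-x^2/2}\,dx\le CrG(r). \tag{12}
$$

For an index link, $\psi^{[r]}(w)=T_t(\theta_t\cdot w+r)$. Then $Y_t-\psi^{[r]}(W)\le L(-\theta_t\cdot\xi-r)_+$, and (12) improves to $\mathbb EJ\le LG(r)$.

*Step 3: a lower bound in the second structure.* Fix $z$. The set $\{\psi>\psi(z)\}$ is open and convex and does not contain $z$. It therefore lies in $\{z+x:\theta\cdot x>0\}$ for some unit vector $\theta$. Projecting onto the boundary line and using the Lipschitz property gives $\psi(z+x)\le\psi(z)+L(\theta\cdot x)_+$ for all $x$. Thus

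$$
\psi^{[r]}(z+\xi)\le\psi(z)+L(\theta\cdot\xi+r)_+.
$$

Put $u(z)=\min\{(\widetilde\psi_t(z)-\psi(z))_+/L,\ r\}$ and $m=\int u\,d\widetilde\nu$. By overlap,

$$
\widetilde{\mathbb E}(J\mid Z=z)
\ge\epsilon L\,\mathbb E\{u(z)-(\theta\cdot\xi+r)_+\}_+
=\epsilon L\{G(r-u(z))-G(r)\}.
$$

Jensen's inequality gives $\widetilde{\mathbb E}J\ge\epsilon L\{G(r-m)-G(r)\}$. By (11) and (12), the ratio $G(r-m)/G(r)$ is at most $Cr$, and at most $C$ for an index link.

For $x>0$ and $s\ge0$ we have $\bar\Phi(x+s)\le e^{-xs}\bar\Phi(x)$, so $\bar\Phi(x)\ge xG(x)$. Since $0\le m\le r$,

$$
\log\frac{G(r-m)}{G(r)}=\int_{r-m}^r\frac{\bar\Phi(x)}{G(x)}\,dx\ge\frac{mr}{2}.
$$

Therefore $m\le Ca_r$, where $a_r=(\log r)/r$ in general and $a_r=1/r$ for index links.

*Step 4: the links.* The second moment of $\widetilde\psi_t-\psi_t$ under $\widetilde\nu$ is uniformly bounded, so the truncation in $u$ costs at most $C/r$. Hence

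$$
\int(\widetilde\psi_t-\psi_t)_+\,d\widetilde\nu\le Lm+C/r\le Ca_r.
$$

Exchanging the structures gives $\int(\psi_t-\widetilde\psi_t)_+\,d\nu\le Ca_r$. This integrand is $2L$-Lipschitz, so (10) lets us replace $\nu$ by $\widetilde\nu$. Finally,

$$
d_1(F,\widetilde F)\le2L\,d_1(\nu,\widetilde\nu)+\sum_{t=0}^1\int|\psi_t-\widetilde\psi_t|\,d\widetilde\nu\le Ca_r.\qquad\square
$$
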